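\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\mS}{\mathcal S}
\newcommand{\mI}{\mathcal I}
\newcommand{\mG}{\mathcal G}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bd}{{\bm d}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\tbx}{\tilde{\bm x}}
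\newcommand{\bG}{{\bm G}}
\newcommand{\bI}{{\bm I}}
\newcommand{\bU}{{\bm U}}
\newcommand{\bV}{{\bm V}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\bzeta}{{\bm\zeta}}
\newcommand{\bDelta}{{\bm\Delta}}
\newcommand{\bSig}{{\bm\Sigma}}
\newcommand{\bin}{\bbeta^{(0)}_{\rm in}}
\newcommand{\bhiw}{\widehat{\bbeta}^{(0)}_{\rm hiw}}

\title{A Fixed-Design Proof of the Convergence Rates of\\
Heterogeneous Importance Weighting in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source data can be useful for a target regression even when some covariates are missing from the sources. Zheng, Huang and Zhao (2026) proposed Heterogeneous Importance Weighting (HIW) for this problem and gave entry-wise and global convergence rates. We give a short proof of these rates in both low and high dimensions. Conditionally on the estimated selection sets, HIW is a fixed-design least squares problem whose source residuals are nearly centered at the initial estimator. Hence no comparison with oracle weights is needed. The argument also sharpens the low-dimensional global rate. We make three points in the original hypotheses precise, and show by examples that the theorem fails if any one of them is dropped.
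\end{abstract}

\section{Introduction}
When a target sample is small, related source samples offer a natural way to improve estimation. This idea has been developed in detail for linear and generalized linear models \citep{bastani2021,li2022,tian2023}, mostly for data sets that record the same covariates.

Often, however, each source records only some of the target covariates. For such heterogeneous feature spaces, \citet{zheng2026} introduced the Heterogeneous Importance Weighting (HIW) estimator. It imputes the missing covariates linearly, discards source observations whose weights could be extreme, and reweights the others by the odds of a classifier. Their main result bounds the squared error of the $j$-th coefficient by $O_p\{(1+g)/N_j\}$, where $N_j$ is an effective sample size and $g$ is the price of estimating the weights and the selection sets. Two companion theorems extend this bound to sparse high-dimensional models.

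In this paper, we give one short argument for all three theorems. The analysis appears to face three obstacles. First, the selection sets are discontinuous functions of the initial estimators. Second, the weights contain an estimated parameter inside a density that is not assumed to be smooth. Third, both the weights and the selection sets depend on the responses, so the Gram matrix is correlated with the errors.

The closest earlier work is that of \citet{zhao2026}, who introduced residual importance weighting for a common feature space. They observed that a symmetric reference density and a symmetric selection window make the \emph{oracle} weighted residuals unbiased (Section~2.1 of their arXiv version). \citet{xing2026} extended the method to quantile regression, and handled estimated selection sets by enclosing them between perturbed oracle sets. As described in their main text, the analysis of \citet{zheng2026} also uses lower and upper comparison sets, with separate lemmas comparing their sizes. Our comparison with that proof rests on this description; we have not consulted its appendix and use none of its lemmas.

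\subsection{Contributions}
First, we apply the identity of \citet{zhao2026} at the initial estimator instead of the true parameter, and we condition on the estimated selection sets. The identity remains exact, and the design becomes fixed. Thus the oracle weights never appear, and we never count the observations on which the estimated and oracle sets disagree.

Second, we show that the hypotheses force $N_j\asymp N$ on the support and $g\asymp N\gamma_0^2$, where $N$ is the total sample size and $\gamma_0$ is the rate of the initial estimator. The rate $(1+g)/N_j$ is therefore a variance $1/N$ plus a squared bias $\gamma_0^2$. It follows from the textbook projection argument for least squares and one variance calculation. In high dimensions we add the restricted estimator of \citet{wainwright2009}, and use incoherence in the manner of \citet{vandegeer2009}. The only concentration results required are the Hoeffding and matrix Chernoff inequalities.

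Third, we clarify the scope of the theorems. Their hypotheses leave three points implicit, listed as (I1)--(I3) in Section~\ref{sec:cond}, and the low-dimensional theorem is false if any one is dropped. For the low-dimensional initial rates given by \citet{zheng2026}, we need only (I1), which is the property that keeps the weights bounded.

\subsection{Organization and notation}
Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the conditions and results, and Section~\ref{sec:dis} gives a brief discussion. Appendix~\ref{app:proof} contains the proofs. Appendix~\ref{app:ex}, which the proofs do not use, examines (I1)--(I3).

Limits are taken as the target sample size tends to infinity. We use $\lesssim$, $\asymp$ and $\ll$ for the usual order relations, and write $[K]=\{1,\ldots,K\}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Index sets in subscripts denote subvectors and submatrices, and $\succeq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive constants that may change between occurrences.

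\section{Importance weighting under heterogeneous feature spaces}\label{sec:method}
\subsection{Models and imputed covariates}
The target records $p$ covariates, and source $k\in[K]$ records those in a set $\Theta_k\subseteq[p]$ of size $p_k$. The number $K$ is fixed. The data are independent i.i.d.\ samples of sizes $n_0,\ldots,n_K$ from
\[
y_i^{(0)}=(\bx_i^{(0)})^\top\bbeta^{(0)}+\epsilon_i^{(0)},\qquad
y_i^{(k)}=(\tbx_i^{(k)})^\top\btheta^{(k)}+\tilde\epsilon_i^{(k)},\quad k\in[K].
\]
Covariates and errors have mean zero. The target error is independent of $\bx^{(0)}$, while the source error has a conditional density $f_k(\cdot\mid\tbx^{(k)})$. Put $N=\sum_{k=0}^Kn_k$ and $\alpha_k=n_k/N$.

\begin{condition}\label{c1}
The covariate vectors and the errors have bounded sub-Gaussian norms. The covariance matrices of $\bx^{(0)}$ and $\tbx^{(k)}$ have all their eigenvalues in $[c,C]$.
\end{condition}

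A projection matrix $\bG^{(k)}\in\mR^{p_k\times p}$, with column norms bounded away from zero, gives the imputed covariates $\bu_i^{(k)}=(\bG^{(k)})^\top\tbx_i^{(k)}$. For the target, put $\bu_i^{(0)}=\bx_i^{(0)}$, and let $\bSig^{(0)}$ be its covariance matrix.

\subsection{Estimated weights and the HIW estimator}
The method uses a reference density $f_\nu$ and positive thresholds $R,M_1,\ldots,M_K$.

\begin{condition}\label{c2}
The densities $f_k(\cdot\mid\tbx^{(k)})$ and $f_\nu$ are positive and bounded above, and $f_\nu$ is symmetric about zero.
\end{condition}

With $\eta_i^{(k)}=(\tbx_i^{(k)})^\top(\btheta^{(k)}-\bG^{(k)}\bbeta^{(0)})$, the oracle selection set is
\[
\mI_k=\{i\in[n_k]:|y_i^{(k)}-(\bu_i^{(k)})^\top\bbeta^{(0)}|\le R,\ |\eta_i^{(k)}|\le M_k\}.
\]
A \emph{first stage}, independent of the data above, supplies the matrices $\bG^{(k)}$, initial estimators $\bin$ and $\btheta_{\rm in}^{(k)}$, and classifiers $\hat D^{(k)}(y,\tbx)\in(0,1)$. Define
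\begin{gather*}
t_i^{(k)}=y_i^{(k)}-(\bu_i^{(k)})^\top\bin,\qquad
\hat\eta_i^{(k)}=(\tbx_i^{(k)})^\top(\btheta_{\rm in}^{(k)}-\bG^{(k)}\bin),\\
\widehat\mI_k=\{i\in[n_k]:|t_i^{(k)}|\le R,\ |\hat\eta_i^{(k)}|\le M_k\}.
\end{gather*}
The classifier is trained on pseudo-responses generated from $\bin$. It therefore estimates $\tilde D^{(k)}=\tilde\omega^{(k)}/(1+\tilde\omega^{(k)})$, where
\[
\tilde\omega^{(k)}(y,\tbx)=\frac{f_\nu(y-\tbx^\top\bG^{(k)}\bin)}{f_k(y-\tbx^\top\btheta^{(k)}\mid\tbx)}.
\]
Let $\tilde\omega_i^{(k)}$ and $\hat\omega_i^{(k)}$ be the values of $\tilde\omega^{(k)}$ and $\hat D^{(k)}/(1-\hat D^{(k)})$ at observation $i$. With $\widehat\mI_0=[n_0]$ and $\hat\omega_i^{(0)}=1$, the HIW estimator is
\begin{equation}\label{eq:hiw}
\bhiw\in\mathop{\rm argmin}_{\bbeta\in\mR^p}\ \frac1{2N}\sum_{k=0}^K\sum_{i\in\widehat\mI_k}\hat\omega_i^{(k)}\{y_i^{(k)}-(\bu_i^{(k)})^\top\bbeta\}^2+\sum_{j=1}^p\lambda_j|\beta_j|,
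\end{equation}
where all $\lambda_j$ vanish in low dimensions. The cross-fitted version averages two such estimators and inherits their rates.

Our proof starts from the following property. Let $\mG$ be the $\sigma$-field generated by the first stage, all observed covariates, and the sets $\widehat\mI_1,\ldots,\widehat\mI_K$.

\begin{proposition}\label{prop:center}
Under Condition~\ref{c2}, the responses are conditionally independent given $\mG$, and
$\mE(\tilde\omega_i^{(k)}t_i^{(k)}\mid\mG)=0$ for all $k\in[K]$ and $i\in\widehat\mI_k$.
\end{proposition}

Proposition~\ref{prop:center} holds whatever the accuracy of the initial estimators, because the reference density and the selection window are centered at the same point.

\section{Properties of the HIW Estimator}\label{sec:theory}
Section~\ref{sec:cond} gives the remaining hypotheses, and Section~\ref{sec:res} gives the rates. Conditions and theorems carry the same numbers as in \citet{zheng2026}.

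\subsection{Preliminaries and Regularity Conditions}\label{sec:cond}
In low dimensions let $\mS_0=[p]$. In high dimensions, where $p\gg n_0$, let $\mS_0$ be the support of $\bbeta^{(0)}$. Put $s_0=|\mS_0|$. Population quantities are computed with the matrices $\bG^{(k)}$ held fixed.

\begin{condition}\label{c3}
The first stage is independent of the data in \eqref{eq:hiw}. For sequences $\gamma_0,\gamma_k,q_k\to0$,
\[
\|\bin-\bbeta^{(0)}\|_1=O_p(\gamma_0),\quad
\|\btheta^{(k)}_{\rm in}-\btheta^{(k)}\|_1=O_p(\gamma_k),\quad
\sup|\hat D^{(k)}-\tilde D^{(k)}|=O_p(q_k).
\]
\end{condition}

Let $\mu_{\max}=\max_{k\in[K],i\in[n_k]}\|\tbx_i^{(k)}\|_\infty$ and $\delta_n=2\mu_{\max}\max_{0\le k\le K}\gamma_k$. For a margin $\delta$, put
\[
\bSig^{\rm sel}(\delta)=\alpha_0\bSig^{(0)}+\sum_{k=1}^K\alpha_k\mE\big[\bu_i^{(k)}(\bu_i^{(k)})^\top\ind(|\eta_i^{(k)}|\le M_k-\delta)\big].
\]

\begin{condition}\label{c4}
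The matrix $\bSig^{\rm sel}(\delta)_{\mS_0,\mS_0}$ has diagonal entries at most $C$ and eigenvalues at least $c$, (a) for $\delta=0$ and (b) for $\delta=\pm\delta_n$.
\end{condition}

\begin{condition}\label{c5}
The columns of $\bG^{(k)}$ indexed by $\Theta_k$ form the identity matrix, and every column has $\ell_1$ norm at most $C$.
\end{condition}

All three original theorems further assume that
\begin{equation}\label{eq:standing}
\mu_{\max}\le C,\qquad s_0\ll n_0\ll n_k,\qquad \gamma_k\vee q_k\ll\gamma_0,\qquad k\in[K].
\end{equation}
We now make the three implicit points precise.
\begin{itemize}
\item[(I1)] \emph{Positivity is uniform.} The densities in Condition~\ref{c2} are bounded away from zero on each bounded interval, uniformly in $\tbx^{(k)}$ and the sample sizes. The threshold $R$ is fixed, and $M_k\le C$.
\item[(I2)] \emph{The scaling of the rates is immaterial.} Condition~\ref{c3} determines $\gamma_0,\ldots,\gamma_K$ only up to a constant factor, and Condition~\ref{c4}(b) holds whichever factor is used. That is, it holds with $L\delta_n$ in place of $\delta_n$ for each fixed $L\ge1$.
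\item[(I3)] \emph{The initial rate is compatible with the dimension.} We have $s_0\log s_0\ll N$ and $s_0\lesssim\sqrt N+N\gamma_0$. In high dimensions, also $\gamma_0\gtrsim n_0^{-1/2}$.
\end{itemize}

\begin{remark}\label{rem:implicit}
Point (I1) underlies the assertion of \citet{zheng2026} that the selected weights stay away from zero and infinity. Point (I2) lets the margin cover the error in $\hat\eta_i^{(k)}$, which is its purpose. Point (I3) is void for fixed $p$, and it follows from $\gamma_0\to0$ whenever $\gamma_0\gtrsim s_0/\sqrt{n_0}$. This covers both initial rates in their Remark~4, namely $\gamma_0=s_0\sqrt{\log p/n_0}$ in high dimensions and
\begin{equation}\label{eq:ols}
\gamma_0=p/\sqrt{n_0},\qquad q_k=(p_k+1)/\sqrt{n_k}
\end{equation}
in low dimensions. In fact, every valid rate for their ordinary least squares (OLS) initial estimator satisfies $\gamma_0\gtrsim p/\sqrt{n_0}$ when the noise is nondegenerate; see Appendix~\ref{app:ex}.
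\end{remark}

\subsection{Theoretical Results}\label{sec:res}
Let $h_k=\|\btheta^{(k)}-\bG^{(k)}\bbeta^{(0)}\|_1$, and define
\[
N_j=n_0+\sum_{k=1}^Kn_k\mE\big[(u_{ij}^{(k)})^2\ind(i\in\mI_k)\big],\qquad
g=\sum_{k=1}^K\mE|\mI_k|\,\{\gamma_0\wedge(M_k+h_k)\}^2.
\]
Splitting the first sum according to whether $j\in\Theta_k$ gives the terms $N_j^{\rm dir}$ and $N_j^{\rm imp}$ of \citet{zheng2026}. We first determine the orders of these quantities.

\begin{proposition}\label{prop:size}
Under Conditions~\ref{c1}--\ref{c5}, \eqref{eq:standing} and (I1), we have $g\asymp N\gamma_0^2$, and $N_j\asymp N$ uniformly over $j\in\mS_0$.
\end{proposition}

\begin{theorem}[Low-dimensional case]\label{thm:low}
Under Conditions~\ref{c1}--\ref{c5}, \eqref{eq:standing} and (I1)--(I3),
\[
(\hat\beta^{(0)}_{{\rm hiw},j}-\beta_j^{(0)})^2=O_p\Big(\frac{1+g}{N_j}\Big),\quad j\in[p],\qquad
\|\bhiw-\bbeta^{(0)}\|_2^2=O_p\Big(\sum_{j=1}^p\frac{1+g}{N_j}\Big).
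\]
The global bound can be sharpened to $O_p\{(p+g)/N\}$. For the rates \eqref{eq:ols}, these conclusions hold without assuming (I2) or (I3).
\end{theorem}

The sharper bound pays for the bias once, rather than once per coordinate. The proof also shows where this bias comes from.

\begin{corollary}\label{cor:pilot}
In low dimensions, under Conditions~\ref{c1}--\ref{c5}, \eqref{eq:standing} and (I1)--(I3),
\[
\|\bhiw-\bin\|_2=O_p(\sqrt{p/N})+o_p(\gamma_0).
\]
\end{corollary}

For fixed $p$ and an OLS initial estimator, the two estimators thus differ by $o_p(n_0^{-1/2})$.

We turn to high dimensions, where we take $s_0\ge2$ so that $\log s_0>0$. Let
\[
\hT=\frac1N\sum_{k=0}^K\sum_{i\in\widehat\mI_k}\hat\omega_i^{(k)}\bu_i^{(k)}(\bu_i^{(k)})^\top .
\]
Conditions on this random matrix need only hold with probability tending to one.

\begin{condition}\label{c6}
There is a constant $\iota\in[0,1)$ with $\|\hT_{\mS_0,\mS_0}^{-1}\hT_{\mS_0,j}\|_1\le\iota$ for all $j\notin\mS_0$.
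\end{condition}

Put $r_j^{(1)}=\sqrt{N_j(1+g)\log s_0}/N$ and $r_j^{(2)}=\sqrt{N_j(1+g)\log(p-s_0)}/\{(1-\iota)N\}$. The penalty levels satisfy
\begin{equation}\label{eq:lambda}
\lambda^{(1)}\asymp\max_{j\in\mS_0}r_j^{(1)},\qquad
\lambda^{(2)}\ge A\Big(\lambda^{(1)}\vee\max_{j\notin\mS_0}r_j^{(2)}\Big),
\end{equation}
where, as usual for the LASSO, $A$ is a sufficiently large constant.

\begin{theorem}[Global convergence]\label{thm:global}
Assume Conditions~\ref{c1}--\ref{c6}, \eqref{eq:standing} and (I1)--(I3). Take $\lambda_j=\lambda^{(1)}$ on $\mS_0$ and $\lambda_j=\lambda^{(2)}$ elsewhere. Then
\[
\|\bhiw-\bbeta^{(0)}\|_2^2=O_p\Big(\frac{s_0\log s_0}{N}(1+g)\Big).
\]
\end{theorem}

The two bounds in the original statement replace $1/N$ by $(\max_{\mS_0}N_j)^2/(\min_{\mS_0}N_j)^3$ and by $1/(n_0+\sum_k\mE|\mI_k|)$. Both factors are at least $c/N$, so both bounds follow. The extra eigenvalue assumption made there for the second bound is unnecessary. Entry-wise rates use one more condition.

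\begin{condition}\label{c7}
For all $j\in\mS_0$, $\sum_{l\in\mS_0}|(\hT_{\mS_0,\mS_0}^{-1})_{j,l}|\lambda_l\le C(\hT_{\mS_0,\mS_0}^{-1})_{j,j}\lambda_j$.
\end{condition}

\begin{theorem}[Entry-wise convergence]\label{thm:entry}
Assume Conditions~\ref{c1}--\ref{c7}, \eqref{eq:standing} and (I1)--(I3). Take $\lambda_j\asymp r_j^{(1)}$ on $\mS_0$ and $\lambda_j=\lambda^{(2)}$ elsewhere. Then
\[
(\hat\beta^{(0)}_{{\rm hiw},j}-\beta_j^{(0)})^2=O_p\Big(\frac{\log s_0}{N_j}(1+g)\Big),\qquad j\in\mS_0,
\]
and $\|\bhiw-\bbeta^{(0)}\|_2^2=O_p\{\sum_{j\in\mS_0}(1+g)\log s_0/N_j\}$. For each $\varepsilon>0$, if $A$ is large enough, the support of $\bhiw$ lies in $\mS_0$ with probability at least $1-\varepsilon-o(1)$. This probability tends to one if $\lambda^{(2)}\gg\gamma_0$.
\end{theorem}

\begin{remark}
The original statement attaches no probability to the support inclusion. By Proposition~\ref{prop:size}, $\lambda^{(2)}\gg\gamma_0$ is automatic if $s_0\to\infty$, or if $N_j\asymp N$ for one $j\notin\mS_0$. The proof also gives probability tending to one, with $A$ fixed, when the bounds in Condition~\ref{c3} hold with fixed constants and probability tending to one.
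\end{remark}

\section{Discussion}\label{sec:dis}
The rates of HIW follow from fixed-design least squares theory once the residuals are centered at the initial estimator. This view also shows a limit of the guarantees. Since $g\asymp N\gamma_0^2$, the bounds are never of smaller order than $\gamma_0^2$. In particular, the regime $g=o(N\gamma_0^2)$ sought in Corollary~1 of \citet{zheng2026} is incompatible with Condition~\ref{c4}(b). This asymptotic statement does not exclude the finite-sample gains that they report. We have not treated the variant, mentioned in their main text, that drops the restrictions on $\mu_{\max}$, $n_k$, $\gamma_k$ and $q_k$ in \eqref{eq:standing}. It would be interesting to apply the same conditioning there and in quantile regression.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proof}
Write $\bbeta=\bbeta^{(0)}$, $\bb=\bin$, $\widehat\bbeta=\bhiw$, $S=\mS_0$ and $s=s_0$. We omit the superscript $(k)$ on individual observations. By Condition~\ref{c5}, source observations satisfy $\|\bu_i\|_\infty\le C\mu_{\max}\le C$.

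We use two standard inequalities. Hoeffding's inequality \citep[Proposition~2.5]{wainwright2019} states that a sum of independent centered sub-Gaussian variables, with variance proxies totalling $v$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v)}$. For the matrix Chernoff inequality \citep[Theorem~1.1]{tropp2012}, let $\bm Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, and let $\mu_-\le\mu_+$ be the extreme eigenvalues of $\mE\bm Y$. Then, for $x\in[0,1]$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
P\{\lambda_{\min}(\bm Y)\le(1-x)\mu_-\}&\le de^{-x^2\mu_-/(2B)},\\
P\{\lambda_{\max}(\bm Y)\ge(1+x)\mu_+\}&\le de^{-x^2\mu_+/(3B)}.
\end{aligned}
\end{equation}

\subsection{Proofs of the propositions}
\begin{proof}[Proof of Proposition~\ref{prop:center}]
Given the first stage and the covariates, the responses are independent, and each selection indicator depends only on its own response. Hence the responses remain independent given $\mG$. For a selected source observation, the conditional density of $t_i$ is proportional to
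\[
f_k(t+\bu_i^\top\bb-\tbx_i^\top\btheta^{(k)}\mid\tbx_i)\,\ind(|t|\le R).
\]
The first factor cancels the denominator of $\tilde\omega_i$. Thus $\mE(\tilde\omega_it_i\mid\mG)$ is a multiple of $\int_{-R}^Rtf_\nu(t)\,dt=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The bounds $N_j\le CN$ and $g\le N\gamma_0^2$ are immediate. Since $\alpha_0\to0$ and $\bSig^{(0)}$ has bounded norm, Condition~\ref{c4}(b) gives, for $L=1$ and large $N$,
\begin{equation}\label{eq:pop}
\sum_{k=1}^Kn_k\mE\big[\bu_{i,S}\bu_{i,S}^\top\ind(|\eta_i|\le M_k-L\delta_n)\big]\succeq cN\bI_s .
\end{equation}
By (I1), $P(i\in\mI_k\mid\tbx_i)=\int_{-R}^Rf_k(t-\eta_i\mid\tbx_i)\,dt\ge c$ whenever $|\eta_i|\le M_k$. The $j$-th diagonal entry of \eqref{eq:pop} therefore gives $N_j\ge cN$ for $j\in S$.

If $|\eta_i|\le M_k-\delta_n$, then $\mu_{\max}\gamma_0\le M_k$, so $\gamma_0|u_{ij}|\le C(\gamma_0\wedge M_k)$. Multiplying the same diagonal entry by $\gamma_0^2$ yields
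\[
cN\gamma_0^2\le C\sum_{k=1}^Kn_kP(|\eta_i|\le M_k)(\gamma_0\wedge M_k)^2\le Cg.\qedhere
\]
\end{proof}

\subsection{Reduction to fixed-design least squares}
For $L\ge1$, let $\mathcal E_L$ be the first-stage event that, for all $k\in[K]$,
\begin{gather*}
\|\bb-\bbeta\|_1\vee\|\bG^{(k)}(\bb-\bbeta)\|_1\le L\gamma_0,\\
\|\btheta_{\rm in}^{(k)}-\btheta^{(k)}\|_1\le L\gamma_k,\qquad
\sup|\hat D^{(k)}-\tilde D^{(k)}|\le Lq_k .
\end{gather*}
By Conditions~\ref{c3} and~\ref{c5}, $\liminf P(\mathcal E_L)\to1$ as $L\to\infty$. To prove an $O_p$ bound, we may therefore fix $L$, condition on a first stage in $\mathcal E_L$, and take $N$ large. All bounds below are uniform over such first stages. From now on $c$ and $C$ may depend on $L$, whereas $c_0$ and $C_0$ do not.

Stack the target observations and the selected source observations. Let $\bU$ have rows $\bu_i^\top$, and let $\bV$ consist of its columns in $S$. Both matrices are $\mG$-measurable. Put
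\[
w_i=\hat\omega_i,\qquad\bW={\rm diag}(w_i),\qquad
\xi_i=w_i(y_i-\bu_i^\top\bbeta),\qquad\bmm=\mE(\bxi\mid\mG).
\]
Target rows have $w_i=1$, $\xi_i=\epsilon_i$ and $m_i=0$.

\begin{lemma}\label{lem:design}
Assume Conditions~\ref{c1}--\ref{c5}, \eqref{eq:standing} and (I1).
\begin{itemize}
\item[(a)] Each row from source $k$ satisfies $c_0\le w_i\le C_0$, $|w_i-\tilde\omega_i|\le Cq_k$, $|\xi_i|\le C_0$ and $|m_i|\le C\gamma_0$.
\item[(b)] Under (I2) and (I3), $\bV^\top\bV\succeq cN\bI_s$ with probability tending to one.
\end{itemize}
\end{lemma}

\begin{proof}
For source observations, $|\hat\eta_i-\eta_i|$ and $|\bu_i^\top(\bb-\bbeta)|$ are at most $L\delta_n\le C\gamma_0=o(1)$. Thus, if $|\hat\eta_i|\le M_k$ and $|t_i|\le R$, the argument
\[
y_i-\tbx_i^\top\btheta^{(k)}=t_i+\bu_i^\top(\bb-\bbeta)-\eta_i
\]
of $f_k$ is at most $R+M_k+1$ in absolute value. By (I1), $f_k\ge c_0$ on this range.

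(a) Both densities in $\tilde\omega_i$ lie in $[c_0,C_0]$, so the value of $\tilde D^{(k)}$ stays away from $0$ and $1$. The map $x\mapsto x/(1-x)$ is Lipschitz away from $1$, which gives the first two claims. Consequently,
\[
|\xi_i-\tilde\omega_it_i|=|(w_i-\tilde\omega_i)t_i+w_i\bu_i^\top(\bb-\bbeta)|\le C\gamma_0 .
\]
This gives $|\xi_i|\le C_0$ and, by Proposition~\ref{prop:center}, $|m_i|\le C\gamma_0$.

(b) If $|\eta_i|\le M_k-L\delta_n$, then $|\hat\eta_i|\le M_k$, and so observation $i$ is selected with probability at least $2Rc_0$ given the covariates. By (I2), inequality \eqref{eq:pop} holds for our $L$. The source part of $\bV^\top\bV$ therefore has expectation at least $cN\bI_s$. It is a sum of independent matrices $\bu_{i,S}\bu_{i,S}^\top\ind(i\in\widehat\mI_k)$ of norm at most $Cs$. By \eqref{eq:chernoff} with $x=1/2$, the claim fails with probability at most $se^{-cN/s}\to0$.
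\end{proof}

The next lemma concerns least squares with a fixed design. Each weight may depend on its own error.

\begin{lemma}\label{lem:ls}
Let $\bV$ be a nonrandom matrix with $s\le N$ columns. Let $(w_i,\xi_i)$ be independent pairs with $c\le w_i\le C$, ${\rm Var}(\xi_i)\le C$ and $\mE\bxi=\bmm$. Let $\ba$ solve $\bV^\top\bW\bV\ba=\bV^\top\bxi$.
\begin{itemize}
\item[(a)] We have $\mE\|\bV\ba\|_2^2\le C(s+\|\bmm\|_2^2)$.
\item[(b)] If $\bV^\top\bV\succeq cN\bI_s$, and the rows with random weights have entries bounded by $C$, then $\mE|a_j|\le C\{(1+\|\bmm\|_2)/\sqrt N+s/N\}$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bm\Pi$ be the orthogonal projection onto the column space of $\bV$. Then
\[
c\|\bV\ba\|_2^2\le\ba^\top\bV^\top\bW\bV\ba=(\bV\ba)^\top\bxi\le\|\bV\ba\|_2\|\bm\Pi\bxi\|_2,
\]
and $\mE\|\bm\Pi\bxi\|_2^2\le C\,{\rm tr}(\bm\Pi)+\|\bm\Pi\bmm\|_2^2\le Cs+\|\bmm\|_2^2$.

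(b) Let $\overline\bW=\mE\bW$, and let $\bv$ be the $j$-th column of $\bV(\bV^\top\overline\bW\bV)^{-1}$. Then
$c\|\bv\|_2^2\le\bv^\top\overline\bW\bv=[(\bV^\top\overline\bW\bV)^{-1}]_{j,j}\le C/N$.
Since $\bv$ lies in the column space of $\bV$, we have $\bv^\top\bW\bV\ba=\bv^\top\bxi$, and hence
\[
a_j=\bv^\top\overline\bW\bV\ba=\bv^\top\bxi-\{\bV^\top(\bW-\overline\bW)\bv\}^\top\ba .
\]
By independence, $\mE(\bv^\top\bxi)^2\le C(1+\|\bmm\|_2^2)/N$ and
\[
\mE\|\bV^\top(\bW-\overline\bW)\bv\|_2^2=\sum_i{\rm Var}(w_i)\,v_i^2\sum_lV_{il}^2\le Cs/N .
\]
Part (a) gives $\mE\|\ba\|_2^2\le C(s+\|\bmm\|_2^2)/N$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proofs of the main results}
Apply Lemma~\ref{lem:ls}, conditionally on $\mG$, to $\ba=(\bV^\top\bW\bV)^{-1}\bV^\top\bxi$. Its hypotheses hold with probability tending to one by Proposition~\ref{prop:center} and Lemma~\ref{lem:design}. Moreover, $\|\bmm\|_2^2\le CN\gamma_0^2\le Cg$ by Proposition~\ref{prop:size}, and $s/N\lesssim N^{-1/2}+\gamma_0$ by (I3). Therefore
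\begin{equation}\label{eq:a}
\|\ba\|_2^2=O_p\Big(\frac{s+g}N\Big),\qquad a_j^2=O_p\Big(\frac{1+g}N\Big),\quad j\in S.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:low} and Corollary~\ref{cor:pilot}]
Here $\bV=\bU$ and $\widehat\bbeta-\bbeta=\ba$. Since $N_j\asymp N$, the rates under (I1)--(I3) follow from \eqref{eq:a}.

For the remaining claims, apply Lemma~\ref{lem:ls}(a) with $w_it_i$ in place of $\xi_i$, so that the solution is $\widehat\bbeta-\bb$. The conditional mean of $w_it_i$ is $\bx_i^\top(\bbeta-\bb)$ on target rows. On rows from source $k$ it is $O(q_k)$, by Proposition~\ref{prop:center} and Lemma~\ref{lem:design}(a). Thus, without (I2) or (I3),
\begin{equation}\label{eq:pilot}
\|\bU(\widehat\bbeta-\bb)\|_2^2=O_p\Big(p+n_0\gamma_0^2+\sum_{k=1}^Kn_kq_k^2\Big).
\end{equation}
Together with Lemma~\ref{lem:design}(b) and \eqref{eq:standing}, this proves the corollary.

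Under \eqref{eq:ols}, the right side of \eqref{eq:pilot} is $O_p(p^2)$. The target design $\bX$ satisfies $\mE\|\bX^\top\bX/n_0-\bSig^{(0)}\|_F^2\le Cp^2/n_0\to0$, so $\bU^\top\bU\succeq\bX^\top\bX\succeq cn_0\bI_p$ with probability tending to one. Hence $\|\widehat\bbeta-\bb\|_2=O_p(\gamma_0)$, and $\|\widehat\bbeta-\bbeta\|_2^2=O_p(\gamma_0^2)=O_p(g/N)$. This implies all the bounds in the theorem.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:global} and~\ref{thm:entry}]
Put $\kappa=\sqrt{(1+g)\log s/N}$. In both theorems, Proposition~\ref{prop:size} gives $\lambda_j\asymp\lambda^{(1)}\asymp\kappa\gtrsim\gamma_0$ for $j\in S$. We have $\hT=\bU^\top\bW\bU/N$, and by Lemma~\ref{lem:design} we may assume $\hT_{S,S}\succeq c\bI_s$.

\emph{Step 1 (Restricted estimator).} Let $\check\bbeta$ minimize \eqref{eq:hiw} among vectors supported on $S$. The negative gradient of the quadratic part at $\check\bbeta$ is $\bzeta=\bU^\top\bxi/N-\hT(\check\bbeta-\bbeta)$. By optimality, $\bzeta_S$ is a subgradient of the penalty on $S$. Thus $|\zeta_j|\le\lambda_j$ for $j\in S$, and
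\[
\check\bbeta_S-\bbeta_S=\ba-\hT_{S,S}^{-1}\bzeta_S .
\]
By \eqref{eq:a}, $\|\check\bbeta-\bbeta\|_2=O_p(\sqrt s\,\kappa)$. Under Condition~\ref{c7}, also $|\check\beta_j-\beta_j|\le|a_j|+C\lambda_j=O_p(\kappa)$ for $j\in S$. All the stated rates will follow once we show that $\|\widehat\bbeta-\check\bbeta\|_2\le C\gamma_0$.

\emph{Step 2 (Noise level).} With probability tending to one, $\|\bU^\top(\bxi-\bmm)\|_\infty\le C_0\sqrt{N\log p}$. This follows from Hoeffding's inequality and a union bound. For the source rows we condition on $\mG$, and the terms are centered and bounded. For the target rows we condition on the errors, and the total variance proxy is at most $C_0\sum_i\epsilon_i^2=o_p(N)$. By Proposition~\ref{prop:size} and (I3), $r_j^{(2)}\ge\sqrt{n_0g\log(p-s)}/N\gtrsim\sqrt{\log p/N}$. So, for a large $A$ not depending on $L$,
\begin{equation}\label{eq:noise}
2\|\bU^\top(\bxi-\bmm)\|_\infty/N+\max_{j\in S}\lambda_j\le\lambda^{(2)}/2 .
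\end{equation}

\emph{Step 3 (Comparison).} Put $\bDelta=\widehat\bbeta-\check\bbeta$, $\tau=\|\bDelta_{S^c}\|_1$ and $\|\bv\|_T^2=\bv^\top\hT\bv$. Define $\bd$ by
\[
\bd_{S^c}=\bDelta_{S^c},\qquad\bd_S=-\hT_{S,S}^{-1}\hT_{S,S^c}\bDelta_{S^c}.
\]
Condition~\ref{c6} gives $\|\bd_S\|_1\le\tau$. Since $(\hT\bd)_S=\bm 0$ and $\bDelta-\bd$ is supported on $S$, we have $\|\bDelta\|_T^2=\|\bd\|_T^2+\|\bDelta-\bd\|_T^2$. The objective at $\widehat\bbeta$ is no larger than at $\check\bbeta$. Expanding it, and using the subgradient inequality on $S$ and then \eqref{eq:noise}, we obtain
\[
\tfrac12\|\bDelta\|_T^2+\lambda^{(2)}\tau\le\bzeta_{S^c}^\top\bDelta_{S^c}
=\bxi^\top\bU\bd/N-\bzeta_S^\top\bd_S\le\bmm^\top\bU\bd/N+\tfrac12\lambda^{(2)}\tau .
\]
By the Cauchy--Schwarz inequality, $\bmm^\top\bU\bd/N\le C\gamma_0\|\bd\|_T$. The same quantity is at most $C\gamma_0\|\bd\|_1$, because $\bmm$ vanishes on the target rows and the source rows are bounded. Hence
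\begin{equation}\label{eq:basic}
\|\bDelta\|_T^2+\lambda^{(2)}\tau\le C\gamma_0\,(\|\bDelta\|_T\wedge\tau).
\end{equation}
It follows that $\|\bDelta\|_T\le C\gamma_0$ and $\tau\le C\gamma_0^2/\lambda^{(2)}\le C\gamma_0$. Therefore
\[
\|\bDelta\|_2\le\|\bDelta-\bd\|_2+\|\bd\|_1\le C\|\bDelta\|_T+2\tau\le C\gamma_0,
\]
which proves the rates.

Finally, \eqref{eq:basic} forces $\tau=0$ when $\lambda^{(2)}>C\gamma_0$. Given $\varepsilon$, choose $L$ with $\liminf P(\mathcal E_L)\ge1-\varepsilon$, and then choose $A$ so that this inequality holds. If $\lambda^{(2)}\gg\gamma_0$, it holds eventually for every $L$. This proves the claims about the support.
\end{proof}

\section{The role of (I1)--(I3)}\label{app:ex}
Each example below satisfies Conditions~\ref{c1}--\ref{c5}, \eqref{eq:standing} and two of (I1)--(I3), but violates the entry-wise bound of Theorem~\ref{thm:low}. We use one source with $\Theta_1=[p]$ and $\bG^{(1)}=\bI_p$, as allowed by Remark~1 of \citet{zheng2026}. Take $\bbeta=\bm 0$, $\btheta_{\rm in}^{(1)}=\btheta^{(1)}$ and $R=2$. Unless stated otherwise, the covariates are independent random signs, and the errors and the reference density are standard normal.

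\begin{example}[Without (I1)]\label{ex1}
Let $p=1$, $\theta^{(1)}=b=0$, $M_1=1$, $n_1=n_0^3$, $\gamma_0=n_0^{-1/2}$ and $q_1=1/n_0$. Let $f_1(t)$ be proportional to $|t^2-1|e^{-t^2/2}$, redefined as $1$ at $t=\pm1$. On the set $B=\{0<|xy-1|\le q_1\}$ we have $1-\tilde D^{(1)}=O(q_1)$. So we may take $\hat\omega=N^2$ on $B$ and $\hat\omega=\tilde\omega$ elsewhere. Since $n_1P(B)\asymp n_0$, some source observation lies in $B$ with probability tending to one. The estimator is the weighted mean of the selected $x_iy_i$, and all other rows contribute $O_p(N)$ to its numerator and denominator. Hence $\hat\beta\to1$ in probability.
\end{example}

\begin{example}[Without (I2)]
Keep $p$, $\theta^{(1)}$, $n_1$, $\gamma_0$ and $q_1$ from Example~\ref{ex1}. Let $b\sim\mathcal N(0,1/n_0)$ be the OLS initial estimator, let the source covariate be uniform on $\{\pm1,\pm1/n_0\}$, and take $M_1=2\gamma_0$. Condition~\ref{c4} holds because $\eta_i=0$ and $\delta_n\le M_1$. Take $\hat\omega_i=\tilde\omega_i\{1+q_1{\rm sign}(x_it_i)\}$. The event $2\gamma_0<|b|\le3\gamma_0$ has fixed positive probability, and on it only source rows with $|x_i|=1/n_0$ are selected. Given such a $b$, the numerator of $\hat\beta-b=\sum_iw_ix_it_i/\sum_iw_ix_i^2$ has mean of order $n_1q_1/n_0=n_0$ and variance $O(n_0)$. The denominator is $O(n_0)$, so $\hat\beta$ is inconsistent.
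\end{example}

\begin{example}[Without (I3)]
This is an instance of the known bias of order $p/N$ in estimating equations \citep[see, e.g.,][]{lin2024}. Let $p\asymp N^{2/3}$, $n_0\asymp N^{3/4}$, $\btheta^{(1)}=(1,0,\ldots,0)^\top$, $M_1=2$, $\bb=\bm 0$, $\hat D^{(1)}=\tilde D^{(1)}$ and $\gamma_0=N^{-1/2}$. Then $g\le1$, and the entry-wise bound would give $\hat\beta_1=O_p(N^{-1/2})$.

Multiply each observation by its first covariate, and give unselected rows weight zero. The covariates become $(1,\bz_i^\top)^\top$, where the sign vector $\bz_i$ is independent of $(w_i,y_i)$. In the source, $y_i\sim\mathcal N(1,1)$ and $w_i=e^{1/2-y_i}\ind(|y_i|\le2)$. Thus $\pi=\mE w_i>0$, $\mE(w_iy_i)=0$ and
$\psi=\mE(w_i^2y_i)=\int_{-2}^2te^{1/2-t}f_\nu(t)\,dt<0$.

Put $\bm H=\sum_iw_i\bz_i\bz_i^\top$, $\bv_0=\sum_iw_i\bz_i$ and $\bv_1=\sum_iw_iy_i\bz_i$. By \eqref{eq:chernoff}, $\bm H/(\pi N)-\bI$ is $o_p(1)$ in operator norm. Second moments give $\|\bv_0\|_2^2+\|\bv_1\|_2^2=O_p(Np)$ and $\bv_0^\top\bv_1=(p-1)\sum_iw_i^2y_i+O_p(N\sqrt p)$. Since $\sum_iw_iy_i=O_p(\sqrt N)=o_p(p)$,
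\[
\hat\beta_1=\frac{\sum_iw_iy_i-\bv_0^\top\bm H^{-1}\bv_1}{\sum_iw_i-\bv_0^\top\bm H^{-1}\bv_0}
=-\frac pN\Big\{\frac{\psi}{\pi^2}+o_p(1)\Big\},
\]
which has order $N^{-1/3}$. This example violates only the second requirement in (I3). We do not claim that the requirement $s_0\log s_0\ll N$ is sharp.
\end{example}

Finally, we verify the claim about OLS in Remark~\ref{rem:implicit}. Suppose that $\bb$ is the OLS estimator from $n_0$ target observations, and that ${\rm Var}(\epsilon^{(0)})\ge c$. Given their design $\bX$, with columns $\bX_j$, the error $b_j-\beta_j$ has variance $v_j^2\ge c/\|\bX_j\|_2^2$ and fourth moment at most $Cv_j^4$. The inequalities of H\"older and Minkowski give, conditionally on $\bX$,
\[
\mE\|\bb-\bbeta\|_1\ge c\sum_jv_j,\qquad\mE\|\bb-\bbeta\|_1^2\le\Big(\sum_jv_j\Big)^2 .
\]
By the Paley--Zygmund inequality, $\|\bb-\bbeta\|_1\ge c\sum_jv_j$ with probability at least $c$. Jensen's inequality gives $\sum_jv_j\ge cp^{3/2}/\|\bX\|_F$, and $\|\bX\|_F^2=O_p(n_0p)$. Hence every rate in Condition~\ref{c3} satisfies $\gamma_0\gtrsim p/\sqrt{n_0}$, and (I3) follows.

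\end{document}
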